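# The Price of Competing AI: How much accuracy can competition feedback cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much accuracy machine learning predictors can lose by competing for their training data. We use the model of Ginart, Zhang, Kwon and Zou, in which each user picks one of $k$ predictors by a softmax rule with parameter $\alpha$, and only that predictor sees the user's label. For finite $\alpha$, their theorems give lower bounds on the long-run ratio between the risk under competition and the risk of a single predictor. These bounds tend to $1$ as the initial training sets grow. We find the exact worst-case ratio for the histogram classifier, over all distributions and for every initial sample size. It equals $(1+e^\alpha)/2$ for two predictors and tends to $1+(1+e^\alpha)\tanh(\alpha/4)$ for many. For the nearest-neighbor rule on finitely supported distributions the worst-case ratio is $\Theta(e^\alpha)$, and for least squares it is infinite at every $\alpha>0$. We also show that users of competing histogram classifiers do at least as well as the Bayes classifier in the long run.

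## 1 Introduction

This paper asks how much a learning algorithm can be harmed by having to win its data. Consider two services that predict whether a customer will like a restaurant. Suppose that, for some type of customer, the first says yes and the second says no. Customers lean toward the service that is right about them, and they leave feedback only there. The second service may therefore collect mostly negative feedback even though most such customers like the restaurant. Its data then confirm its mistake indefinitely.

Ginart et al. (2021) modeled this feedback loop. They measured its cost by the long-run ratio between the population risk of competing predictors and that of a single predictor. For perfectly informed users, they showed that the ratio can be infinite for non-parametric methods. For imperfectly informed users, they stated lower bounds that are barely above $1$ and decay with the amount of initial data. This leaves open how large the cost can be, whether it is bounded, and whether enough initial data removes it.

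**Contributions.** We answer these questions for every number of predictors and every initial sample size.

1. We compute the worst-case cost of competition exactly for the histogram classifier (Theorem 3.1). The upper bound makes no assumption on the distribution.
2. We strengthen the earlier lower bounds in their own settings. For nearest neighbors we obtain $e^\alpha/48$, which is optimal up to a constant on finitely supported distributions (Theorem 3.2). For least squares we show that the cost is infinite (Theorem 3.3).
3. We show that the cost to histogram classifiers is not passed on to their users, and we identify the noise level at which users can start to gain (Theorem 3.4).

## 2 Model for competing predictors

We use the model of Ginart et al. (2021). Users $(x_t,y_t)$ are drawn i.i.d. from a distribution $\mathcal D$ on $[0,1)^d\times\{-1,+1\}$. There are $k$ predictors, all running the same learning rule. Predictor $i$ starts with its own *seed set* $D_0^{(i)}$ of $s\ge1$ i.i.d. examples. In round $t$ it uses the classifier $A_t^{(i)}$ trained on $D_{t-1}^{(i)}$. The user selects a winner $w_t$ with

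$$\Pr(w_t=i\mid \text{past},x_t,y_t)\ \propto\ \exp\big(\alpha\,\mathbf 1\{A^{(i)}_t(x_t)=y_t\}\big),$$

and only the winner adds $(x_t,y_t)$ to its data. The parameter $\alpha$ is the *information efficiency*. Unless stated otherwise, $0<\alpha<\infty$, and we write $\lambda=e^\alpha$. In regression the weights are $\exp(-\alpha(y_t-A_t^{(i)}(x_t))^2)$, and $\alpha=\infty$ means a uniform choice among the closest predictions.

**Measures of performance.** Let $\mathcal R_t^k$ be the expected population risk of $A_t^{(i)}$, averaged over the $k$ predictors. Risk is the error rate in classification and the mean squared error in regression. Let $\mathcal R^*$ be the Bayes risk. The *cost of competition* of a rule is

$$\sup_{\mathcal D:\ \mathcal R^*>0}\ \limsup_{t\to\infty}\ \frac{\mathcal R_t^k}{\mathcal R_t^1}.$$

The *prediction quality for users* is $\mathbb A_t^k=\Pr(A_t^{(w_t)}(x_t)=y_t)$.

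In classification, $\mu$ is the law of $x$ and $\eta(x)=\Pr(y=+1\mid x)$. We write $\varepsilon(x)=\min\{\eta(x),1-\eta(x)\}$, and we let $r(x)=(1-\varepsilon(x))/\varepsilon(x)\in[1,\infty]$ be the odds in favor of the Bayes label.

**Learning rules.** Given $n$ examples, the *histogram rule* partitions $[0,1)^d$ into dyadic cubes of side $h_n$, called cells. It predicts $+1$ on a cell if the labels there have a positive sum, and $-1$ otherwise. The sides $h_n\in\{1,\frac12,\frac14,\dots\}$ are non-increasing and satisfy

$$h_n\to0,\qquad nh_n^d/\log n\to\infty,\qquad \sup_n h_n/h_{2n}<\infty .$$

For example, $h_n=2^{-\lfloor\beta\log_2n\rfloor}$ works for any $0<\beta<1/d$. Without competition, this rule is universally consistent (Devroye et al., 1996).

We call a rule *interpolating* if it has two properties. At a point that occurs in its data, it predicts the majority of the labels seen there, with ties going to $-1$. Also, it never predicts a label that is absent from its data. The nearest-neighbor rule with a majority vote among equally near neighbors, analyzed by Ginart et al., is an example.

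## 3 Theoretical analysis

We state the results here and prove them in Appendix A.

### 3.1 Cost of competition for predictors

Define

$$r_j=\frac{\lambda\,(j+(k-j)\lambda)}{j\lambda+k-j}\qquad(0\le j\le k)$$

and

$$\Phi_k(\alpha)=1+\max_{0\le j\le k}\frac jk\,(r_j-1)=1+(e^{2\alpha}-1)\max_{0\le j\le k}\frac{j(k-j)}{k\,(je^\alpha+k-j)}.$$

**Theorem 3.1.** *Let $k\ge2$, $s\ge1$, $d\ge1$ and $0<\alpha<\infty$. The cost of competition of the histogram rule is exactly $\Phi_k(\alpha)$. More precisely:*

*(i) For every $\mathcal D$, we have $\mathcal R_t^1\to\mathcal R^*$ and $\limsup_t\mathcal R_t^k\le\Phi_k(\alpha)\,\mathcal R^*$.*

*(ii) For every $\zeta>0$ there is a finitely supported $\mathcal D$ with $\mathcal R^*>0$ and $\lim_t\mathcal R_t^k/\mathcal R_t^1\ge\Phi_k(\alpha)-\zeta$.*

With $\theta=j/k$, the last fraction in the definition of $\Phi_k$ is $\big(\frac{\lambda}{1-\theta}+\frac1\theta\big)^{-1}$. Its maximum over $0<\theta<1$ is $(1+\sqrt\lambda)^{-2}$. Therefore

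$$\Phi_2(\alpha)=\frac{1+e^\alpha}{2},\qquad \sup_k\Phi_k(\alpha)=\lim_{k\to\infty}\Phi_k(\alpha)=1+(1+e^\alpha)\tanh\frac\alpha4\le e^\alpha .$$

Theorem 4.1 of Ginart et al. gives an infinite ratio at $\alpha=\infty$. Theorem 3.1 gives the value at every finite $\alpha$, and shows that it does not depend on the seed size.

The formula arises as follows. Call a predictor a *dissenter* at $x$ if it does not predict the Bayes label there. When there are $j$ dissenters, user choice divides the odds $r(x)$ by $r_j$ in the data that each of them receives. Their mistake can sustain itself only if $r(x)\le r_j$, and the average error at $x$ is then $\varepsilon(x)\,(1+\frac jk(r(x)-1))$.

Each direction of the proof has an obstacle. For the upper bound, the predictors refine their partitions at different times, so a correct prediction can become wrong when a cell splits. For the lower bound, dissent is barely stable when $r(x)$ is close to $r_j$, yet we need exactly $j$ dissenters with probability close to one. We build a distribution on many scales. Each refinement reshuffles one unwanted number of dissenters and preserves the wanted one.

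We next turn to nearest neighbors.

**Theorem 3.2.** *Let $k\ge2$, $s\ge1$ and $0<\alpha<\infty$, and suppose the predictors use an interpolating rule. Let $\Gamma$ be the supremum of $\lim_t\mathcal R_t^k/\mathcal R_t^1$ over finitely supported $\mathcal D$ with $\mathcal R^*>0$. Then*

$$\frac{e^\alpha}{48}\le\Gamma\le\Phi_k(\alpha)\le e^\alpha .$$

*If $k=2$, then also*

$$\Gamma\ge1+\frac{(\lambda-1)^3(\lambda+2)}{8\lambda^2(\lambda+1)},$$

*which is at least $1+(e^\alpha-1)/24$ when $\alpha\ge\log2$.*

Theorem 4.2 of Ginart et al. requires $k=2$ and $\alpha>\log 2$, and its lower bound is

$$1+\frac1{54\sqrt{2s}}\Big(\frac8{9\sqrt s}\Big)^{s/2}\Big(1-\frac2{2+e^\alpha}\Big)^2 .$$

For $\alpha=2$ and $s=3$ this is about $1.002$. Theorem 3.2 places $\Gamma$ between $1.66$ and $4.20$ for every $s$. Seed data does not help in the worst case because the mistakes can occur on a sub-population too rare to appear in it.

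For least squares there is no finite bound.

**Theorem 3.3.** *Let $k\ge2$, $s\ge1$ and $0<\alpha\le\infty$, and suppose the predictors use ordinary least squares. For every $M$ there is a linear model $Y=XW+\xi$, with bounded noise, $\mathbf E(\xi\mid X)=0$ and $\mathcal R^*>0$, such that $\liminf_t\mathcal R_t^k/\mathcal R_t^1\ge M$.*

Theorem 4.3 of Ginart et al. bounds $\lim_t\sup_{\mathcal D}\mathcal R_t^k/\mathcal R_t^1$ from below by $2k/(k+1)$ for $\alpha=\infty$. For $\alpha>0$ its bound is $1+1/(7056s^{3/2})$, and their proof yields an extra term of order $1/k$. Theorem 3.3 shows that this quantity is infinite in both cases, using distributions that do not depend on $t$.

### 3.2 Prediction quality for users

The condition $r(x)\le r_j$ that lets dissent persist is also the condition under which it does not hurt users. This has the following consequences.

**Theorem 3.4.** *Suppose the predictors use the histogram rule.*

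*(i) For every $\mathcal D$ and $k$, we have $\liminf_t\mathbb A_t^k\ge1-\mathcal R^*$.*

*(ii) If $r(x)\ge e^{2\alpha}$ almost everywhere, then $\mathcal R_t^k\to\mathcal R^*$ and $\mathbb A_t^k\to1-\mathcal R^*$ for every $k$. If $\mathcal D$ is finitely supported and $r(x)<e^{2\alpha}$ at some atom, then the inequality in (i) is strict for all large $k$.*

*(iii) Let $\mathcal D$ be finitely supported with $\mathcal R^*>0$. Let $r_{\min}$ be the least value of $r$ on its atoms, and let $a_0$ be the expected accuracy of a predictor trained on seed data alone. If*

$$\tfrac12\log r_{\min}<\alpha\le\log\frac{(1-a_0)(1-\mathcal R^*)}{a_0\,\mathcal R^*},$$

*then for all large $t$ the quality $\mathbb A_t^k$ is maximized at some $k^*$ with $1<k^*<\infty$.*

Part (iii) complements Theorem 4.4 of Ginart et al. It concerns one rule and long horizons, but it needs no hypothesis on the correlation or learning curves of the trained predictors. For example, if $a_0=0.55$, $\mathcal R^*=0.1$ and some atom has $\eta=\frac12$, it covers all $0<\alpha\le1.99$.

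## 4 Discussion

**Related works.** The closest work is Ginart et al. (2021), and we reuse several of its ideas. These are the rare point missed by the seed sets, the random-walk comparison at a single point with threshold $r_1=e^\alpha$ for $k=2$, widely separated labels for least squares, and the limit $k\to\infty$ at a fixed round. The upper bound for arbitrary distributions and the construction that matches it are the main new arguments here. Kwon et al. (2022) extend the model to data purchase and study its effect on users.

Dean et al. (2024) characterize stable equilibria of learners and sub-populations that react to each other. Su and Dean (2024) prove convergence of streaming gradient descent under user choice. Both focus on the loss of learners on their own users. Narang et al. (2026) show that streaming gradient descent can have arbitrarily poor population risk. Their theorem assumes that users follow fixed platform preferences with probability at least $1/2$, and they point to dependence on initialization as the obstacle when quality drives choice. Theorem 3.3 concerns retrained least squares, with random seeds and users who choose by quality alone.

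In another line of work, providers choose classifiers strategically to gain market share (Ben-Porat and Tennenholtz, 2018; Jagadeesan et al., 2023; Einav and Rosenfeld, 2025). Jagadeesan et al. also use softmax choice, and they find equilibria in which some providers predict the less likely label. Our predictors only fit their data. Goetz and Tewari (2019) study the consistency of histogram and related rules under active learning, where selection does not depend on the current label. We know of no earlier matching upper and lower bounds on the cost of competition at finite $\alpha$.

**Extensions, limitations and future works.** We obtain the exact finite constant only for histograms. For interpolating rules a constant-factor gap remains, and our upper bound covers only finite supports. The results are asymptotic, and the extremal distributions have small Bayes risk and may need very long horizons. The labels in Theorem 3.3 have a range that grows with $M$, and we do not determine the cost for a fixed range. Finite-time bounds and more than two classes are natural next steps.

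## Appendix A Mathematical Details

### A.1 Definitions

The *profile* at $x$ is the vector $\sigma\in\{\pm1\}^k$ of predictions there. Its *count* is the number of entries equal to $-1$. Let $\pi_i^\sigma(y)$ be the probability that a user at $x$ with label $y$ selects predictor $i$. If the count is $j$, then

$$\pi_i^\sigma(+1)=\frac{\lambda^{\mathbf 1\{\sigma_i=+1\}}}{j+(k-j)\lambda},\qquad \pi_i^\sigma(-1)=\frac{\lambda^{\mathbf 1\{\sigma_i=-1\}}}{j\lambda+k-j}.\tag{1}$$

These probabilities are at least $1/(k\lambda)$. So almost surely, every predictor holds at least $t/(2k\lambda)$ examples after round $t$, for all large $t$.

We have $\lambda^2=r_0>r_1>\dots>r_k=1$ and $r_jr_{k-j}=\lambda^2$. Suppose the labels at $x$ have odds $\rho=\eta(x)/(1-\eta(x))$. By (1), the labels of the users at $x$ who select $i$ have odds

$$\rho/r_j\ \text{ if }\sigma_i=-1,\qquad \rho\,r_{k-j}\ \text{ if }\sigma_i=+1.\tag{2}$$

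Take $+1$ as the Bayes label when $\eta(x)=\frac12$. If $\varepsilon(x)>0$ and there are $j$ dissenters at $x$, direct calculation gives

$$\text{average error of the predictors at }x=\varepsilon(x)\Big[1+\frac jk\,(r(x)-1)\Big],\tag{3}$$

$$\text{error of the selected predictor at }x=\varepsilon(x)\Big[1-\frac{j\lambda}{j\lambda+k-j}\Big(1-\frac{r(x)}{r_j}\Big)\Big].\tag{4}$$

**Definition A.1 (Site chain).** The site chain with odds $\rho\in(0,\infty)$ has state $S\in\mathbb Z^k$. Its profile has $\sigma_i=+1$ exactly when $S_i>0$. In each step, a label $y$ is drawn with odds $\rho$, a winner $i$ is drawn according to (1), and $y$ is added to $S_i$.

Let $\mathcal D$ be finitely supported. After an almost surely finite time, every predictor has seen every atom, and every histogram separates the atoms. From then on, under either type of rule, all predictors are correct at the noiseless atoms. At each noisy atom their label sums follow a site chain, which steps whenever a user arrives there.

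We realize the chain as follows. Give each predictor its own i.i.d. sequence of uniform variables. In each step, draw the winner from its marginal law, and generate the label with odds (2) by thresholding the winner's next uniform variable. Thresholding the same sequence at fixed odds $\beta$ gives a simple random walk, the predictor's *$\beta$-walk*. Its steps are monotone in $\beta$, and walks of different predictors are independent. By the gambler's ruin formula, a $\beta$-walk with $\beta<1$ ever rises by $M$ with probability $\beta^M$. One with $\beta>1$ ever falls by $M$ with probability $\beta^{-M}$.

For $1\le j\le k-1$, let $I_j=(1/r_{k-j},\,r_j)$. This interval contains $1$.

**Lemma A.2.** *Let $k\ge2$.*

*(a) If the site chain starts at $S$ with count $j\in\{1,\dots,k-1\}$ and $\rho\in I_j$, then its profile never changes with probability*

$$\prod_{i:S_i\le0}\big(1-(\rho/r_j)^{1-S_i}\big)\prod_{i:S_i>0}\big(1-(\rho\,r_{k-j})^{-S_i}\big).$$

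*(b) For any $\rho$ and any start, the profile is almost surely eventually constant. The final number $j$ of dissenters satisfies $j=0$ or $\max\{\rho,1/\rho\}\le r_j$.*

*Proof.* (a) Until the profile changes, the coordinates follow independent walks with odds (2). Every predictor wins infinitely often, so the gambler's ruin formula gives the product.

(b) Let $\rho>1$. A predictor that predicts $+1$ sees odds at least $\rho$. Each time it switches to $+1$, it therefore stays there forever with conditional probability at least $1-1/\rho$. Hence it switches finitely often. If the final count $j\ge1$ had $\rho>r_j$, the dissenters' coordinates would eventually follow walks that tend to $+\infty$, which is impossible. The case $\rho<1$ is symmetric.

Let $\rho=1$. By (a), each visit to a non-unanimous profile lasts forever with probability bounded below. Infinitely many changes would require infinitely many such visits. ∎

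### A.2 Proofs

#### A.2.1 Proof of Theorem 3.1(i)

For a cube $C$ with $\mu(C)>0$, write $\langle f\rangle_C=\mu(C)^{-1}\int_Cf\,d\mu$. We use two standard facts.

- *Dyadic differentiation*, a case of martingale convergence. If $f$ is bounded and measurable, then for $\mu$-a.e. $x$ we have $\langle f\rangle_C\to f(x)$ as the dyadic cube $C\ni x$ shrinks.
- *Freedman's inequality* (Freedman, 1975). If martingale differences are bounded by $2$ in absolute value and their conditional variances sum to at most $v$, then their sum has absolute value at least $z$ with probability at most $2\exp(-z^2/(2v+4z/3))$.

**Lemma A.3.** *Suppose $k\ge1$ predictors use the histogram rule, and let $\mathcal D$ be arbitrary. Almost surely, the following holds for $\mu$-a.e. $x$. In all sufficiently late rounds, the number $j$ of dissenters at $x$ satisfies $j=0$ or $r(x)\le r_j$.*

*Proof.* Let $m=2\eta-1$. There is nothing to prove where $m(x)=0$. We treat the points with $m(x)>0$ and return to the others at the end.

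Fix a predictor and drop its index. Let $S_t(C)$ be the sum of the labels of $D_t$ in $C$, and let $C_t(x)$ be the dyadic cube of side $h_{|D_t|}$ containing $x$. These cubes decrease with $t$, and $A_{t+1}=+1$ on $C_t(x)$ exactly when $S_t(C_t(x))>0$.

Let $\pi_u(x,y)$ be the probability that a user $(x,y)$ would select this predictor in round $u$. Define

$$g_u(x)=\eta(x)\pi_u(x,+1)-(1-\eta(x))\pi_u(x,-1),\qquad F_t=\frac1t\sum_{u=1}^tg_u .$$

Then $|F_t|\le1$. If $A_u(x)=+1$, then (1) gives $\pi_u(x,+1)\ge1/k\ge\pi_u(x,-1)$. Hence, at every point $x$,

$$A_u(x)=+1\ \Longrightarrow\ g_u(x)\ge m(x)/k.\tag{5}$$

*Step 1: concentration.* Given the past, $\Delta_u(C)=S_u(C)-S_{u-1}(C)$ has mean $\int_Cg_u\,d\mu$ and variance at most $\mu(C)$. Let $b_u(C)$ be the indicator that $C$ is a cell of $A_u$ and $A_u=+1$ on $C$. It is determined by the past.

There are at most $2t$ dyadic cubes of volume at least $1/t$. Apply Freedman's inequality, a union bound and the Borel–Cantelli lemma. Almost surely, uniformly over these cubes, both $\sum_{u\le t}\Delta_u(C)$ and $\sum_{u\le t}b_u(C)\Delta_u(C)$ differ from the sums of their conditional means by

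$$O\big(\sqrt{t\mu(C)\log t}+\log t\big).$$

Fix a sample path on which this holds for every predictor and on which the datasets grow linearly. The rest of the proof is deterministic.

The union of the dyadic cubes with $\mu(C)<c\,\mathrm{vol}(C)$ has $\mu$-measure at most $c$, because the maximal such cubes are disjoint. So for a.e. $x$, the ratio $\mu(C)/\mathrm{vol}(C)$ is bounded away from zero over the dyadic cubes containing $x$. Since $|D_t|\le t+s$, we get $t\mu(C_t(x))/\log t\to\infty$. Thus for a.e. $x$, uniformly over $C\in\{C_0(x),\dots,C_t(x)\}$,

$$\frac{S_t(C)}{t\mu(C)}=\langle F_t\rangle_C+o(1),\qquad \frac{\sum_{u\le t}b_u(C)\Delta_u(C)}{t\mu(C)}=\frac1t\sum_{u\le t}b_u(C)\langle g_u\rangle_C+o(1).\tag{6}$$

We also have $\langle m\rangle_{C_t(x)}\to m(x)$ for a.e. $x$. We consider only points with these properties.

*Step 2: frequent correct predictions create a margin.* Suppose $m(x)>0$ and the rounds with $A_u(x)=+1$ have positive upper density. Then there are $\delta>0$ and arbitrarily large $T$ with at least $\delta T$ such rounds in $[\delta T,T]$.

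Over this interval the sample size changes by a bounded factor. So the predictor uses at most $L$ different cells at $x$, where $L$ does not depend on $T$. One of them, $C$, has $b_u(C)=1$ in at least $\delta T/L$ of these rounds. Let $t$ be the last of those rounds, so that $C=C_{t-1}(x)$.

The rounds in which $C$ is a cell form an interval, and on it $b_u(C)=\mathbf 1\{S_{u-1}(C)>0\}$. Convexity of the positive part gives $S_u(C)^+-S_{u-1}(C)^+\ge b_u(C)\Delta_u(C)$ there. Summing, we obtain

$$S_t(C)^+\ge\sum_{u\le t}b_u(C)\Delta_u(C).\tag{7}$$

By (5) and (6), the right side is at least $t\mu(C)\,(\delta m(x)/(kL)-o(1))$. Using (6) again, we find a rational $c\in(0,m(x)/k)$ such that

$$\langle F_t\rangle_{C_{t-1}(x)}\ge2c\quad\text{for infinitely many }t.\tag{8}$$

*Step 3: a margin keeps a fixed fraction of the cell correct forever.* Let $G$ be the set of points where the prediction is eventually always $+1$. For rational $c>0$ and an integer $N$, let $H_{c,N}$ be the set of $z$ such that, for all $v\ge N$, we have $\mu(C_v(z))>0$ and

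$$\langle m\rangle_{C_v(z)}\ge kc,\qquad \Big|\frac{S_v(C_v(z))}{v\,\mu(C_v(z))}-\langle F_v\rangle_{C_v(z)}\Big|<c .$$

There are countably many such sets. After discarding a null set, we may assume that $x$ is a dyadic density point of every set $H_{c,N}\setminus G$ that contains it.

Let $x$ and $c$ be as in (8). We claim that $x\in G$. Choose $N$ with $x\in H_{c,N}$, take $t\ge N$ as in (8), and put $C=C_{t-1}(x)$. Remove from $C$ all dyadic subcubes $C'$ of positive measure with $\langle F_t\rangle_{C'}<c$, and call the remainder $E$. The maximal removed cubes are disjoint, so

$$2c\,\mu(C)\le\int_CF_t\,d\mu\le c\,\mu(C\setminus E)+\mu(E).$$

Hence $\mu(E)\ge c\,\mu(C)$.

Take $z\in E\cap H_{c,N}$. We show by induction that $S_v(C_v(z))>0$ for every $v\ge t$. Since $z\in E$ and $C_v(z)\subseteq C$, we have $\langle F_t\rangle_{C_v(z)}\ge c$. For $t<u\le v$, the induction hypothesis gives $A_u=+1$ on $C_{u-1}(z)\supseteq C_v(z)$, so $\langle g_u\rangle_{C_v(z)}\ge c$ by (5). As $vF_v=tF_t+\sum_{t<u\le v}g_u$, we get $\langle F_v\rangle_{C_v(z)}\ge c$. The definition of $H_{c,N}$ now gives $S_v(C_v(z))>0$.

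Thus $E\cap H_{c,N}\subseteq G$. So $H_{c,N}\setminus G$ fills at most a fraction $1-c$ of arbitrarily small dyadic cubes around $x$, and it cannot contain $x$. This proves the claim.

*Step 4: the remaining dissent must be stable.* By Steps 2 and 3, at a.e. $x$ with $m(x)>0$, each predictor is of one of two types. Either it eventually always predicts $+1$, or it predicts $-1$ outside a set of rounds of density zero. Let $J=J(x)$ be the number of predictors of the second type. Outside a set of rounds of density zero, the count at $x$ is $J$.

Fix a predictor, and let $B$ be the set of such points at which it is of the second type. For $x\in B$, (1) gives

$$F_t(x)\to f(x):=\frac{\eta(x)}{J+(k-J)\lambda}-\frac{(1-\eta(x))\lambda}{J\lambda+k-J}.$$

Put $f=0$ off $B$. As in the proof of Hunt's lemma, apply dyadic differentiation to $f$ and to $e_N=\sup_{t\ge N}|F_t-f|$. For a.e. $x$ and every $N$, this gives

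$$\limsup_t\big|\langle F_t\rangle_{C_t(x)}-f(x)\big|\le e_N(x).$$

Since $e_N\to0$ on $B$, we get $\langle F_t\rangle_{C_t(x)}\to f(x)$ for a.e. $x\in B$. At these points $S_t(C_t(x))\le0$ infinitely often, so (6) forces $f(x)\le0$. This says that $r(x)\le r_J$.

In all late rounds, the number $j$ of dissenters at $x$ is at most $J$. If $j\ge1$, then $r(x)\le r_J\le r_j$, as required.

For points with $m(x)<0$, reverse all signs. Ties then go the other way. This affects only (7), which also holds with $b_u(C)=\mathbf 1\{S_{u-1}(C)\ge0\}$. ∎

By Lemma A.3 and (3), the average error at a.e. $x$ is eventually at most $\Phi_k(\alpha)\varepsilon(x)$. This includes points with $\varepsilon(x)=0$, where there are eventually no dissenters. The reverse Fatou lemma, applied over $x$ and the sample path, gives $\limsup_t\mathcal R_t^k\le\Phi_k(\alpha)\mathcal R^*$. Since $\Phi_1=1$, the case $k=1$ gives $\mathcal R_t^1\to\mathcal R^*$. ∎

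#### A.2.2 Proof of Theorem 3.1(ii)

**Lemma A.4.** *Let $1\le j\le k-1$, $\rho_*\in I_j$ and $\zeta>0$. There is a finitely supported $\mathcal D$ whose only noisy atom is the origin, with odds $\rho_*$, such that under the histogram rule the final count at the origin is $j$ with probability at least $1-\zeta$.*

*Proof.* For $0\le l\le k$, define

$$\rho_l=1/r_{k-l}\ \ (l<j),\qquad \rho_j=\rho_*,\qquad \rho_l=r_l\ \ (l>j).$$

All these numbers lie in $I_j$.

*Step 1: restarting the site chain from a Poisson sample.* Take a profile $\sigma$ with count $l$, odds $\rho$, and $K>0$. Put $q_{+1}=\rho/(1+\rho)$ and $q_{-1}=1/(1+\rho)$. Let $Z_{i,y}$ be independent Poisson variables with means $Kq_y\pi_i^\sigma(y)$. Start the site chain with odds $\rho$ from $S_i=Z_{i,+1}-Z_{i,-1}$, and let $\gamma_K(l,\rho)$ be the probability that its final count is $j$.

The ratio of the two means in coordinate $i$ is given by (2). As $K\to\infty$, we have $|S_i|\to\infty$ in probability. If the ratio differs from $1$, the sign of $S_i$ follows the larger mean with probability tending to one. If the ratio equals $1$, the sign is asymptotically a fair coin. The coordinates are independent. There are three cases.

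- If $l=j$ and $\rho\in I_j$, all signs agree with $\sigma$ with probability tending to one.
- If $l>j$ and $\rho=\rho_l$, the $k-l$ positive entries have ratio $\lambda^2$ and the $l$ negative entries have ratio $1$.
- If $l<j$ and $\rho=\rho_l$, the $l$ negative entries have ratio $\lambda^{-2}$ and the $k-l$ positive entries have ratio $1$.

In the last two cases, $S$ has count $j$ with limiting probability at least $2^{-k}$. By Lemma A.2(a), a state with count $j$ and all $|S_i|$ large keeps its profile with probability close to one.

Fix $\delta>0$. We can therefore choose $K$ such that, for all $l$,

$$\gamma_K(j,\rho_l)\ge1-\delta,\qquad \gamma_K(l,\rho_l)\ge2^{-k}-\delta.\tag{9}$$

Then choose $p\in(0,\frac12)$ with $K(k+2)p/(1-2p)\le\delta$.

*Step 2: implementing a restart by a refinement.* Call a finitely supported distribution *admissible* if the origin is its only noisy atom and some other atom $z_*$ has mass $1-p$. Let $P_{\mathcal D}(l)$ be the probability that the final count at the origin is $l$. We claim that for every admissible $\mathcal D$ and every $\rho\in(0,\infty)$, there is an admissible $\mathcal D'$ with odds $\rho$ at the origin and

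$$P_{\mathcal D'}(j)\ge\sum_{l=0}^kP_{\mathcal D}(l)\,\gamma_K(l,\rho)-2\delta.\tag{10}$$

Let $N\to\infty$ along the integers with $h_N<h_{N-1}$, and put

$$T=\Big\lfloor\frac{kN}{1+kp}\Big\rfloor,\qquad T'=\Big\lceil\frac{kN}{1-2p}\Big\rceil .$$

Choose distinct points $z_{+1},z_{-1}$ on the first coordinate axis, with first coordinate in $[h_N,h_{N-1})$. Form $\mathcal D_N$ from $\mathcal D$ as follows. For each label $y$, leave mass $Kq_y/T$ at $(0,y)$ and move the rest of the mass at $(0,y)$ to $(z_y,y)$.

For large $N$, the distribution $\mathcal D_N$ is admissible and has odds $\rho$ at the origin. A predictor with fewer than $N$ examples puts $0,z_{+1},z_{-1}$ in one cell. A predictor with at least $N$ examples separates the origin from all other atoms.

We couple the two competitions. Run the one under $\mathcal D$. Independently *mark* each example $(0,y)$, including seed examples, with probability $Kq_y/(T\,\mathcal D(0,y))$, and move the unmarked ones to $(z_y,y)$. The resulting examples have law $\mathcal D_N$. While all datasets have fewer than $N$ examples, the move changes no prediction, so we may use the same winners. After round $T$, or earlier if a dataset reaches size $N$, the competition under $\mathcal D_N$ continues with fresh randomness.

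Under $\mathcal D$, every predictor eventually holds an example from $z_*$ and separates $z_*$ from the other atoms. From then on, users at $z_*$ choose uniformly. So, with probability tending to one, every dataset after round $T$ has size at most

$$T\Big(\frac{1-p}k+p+o(1)\Big)<N,$$

and the coupling holds through round $T$. With probability tending to one, users at $z_*$ already choose uniformly by that round. They then continue to do so under $\mathcal D_N$, because the new atoms share the origin's cell at round $T$ and cells only shrink. Hence, with probability tending to one, every dataset after round $T'$ has size at least $T'((1-p)/k-o(1))\ge N$.

Under $\mathcal D_N$, the probability that any user arrives at the origin in rounds $T+1,\dots,T'$ is at most $K(T'-T)/T\le\delta+o(1)$.

Let $V_i$ be the sum of the marked labels held by predictor $i$ after round $T$ of the competition under $\mathcal D$. We have shown that, outside an event of probability $\delta+o(1)$ determined by round $T'$, the label sums at the origin under $\mathcal D_N$ follow from then on the site chain with odds $\rho$ started at $V$. Let $\varphi(v)$ be the probability that this chain, started at $v$, has final count $j$. Then

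$$P_{\mathcal D_N}(j)\ge\mathbf E\,\varphi(V)-\delta-o(1).$$

Now condition on the whole competition under $\mathcal D$, and let $\sigma$ be its final profile at the origin. By the martingale strong law, predictor $i$ holds $(1+o(1))\,T\,\mathcal D(0,y)\,\pi_i^\sigma(y)$ examples $(0,y)$ after round $T$. The marks are independent. So the numbers of marked examples converge in total variation to independent Poisson variables with means $Kq_y\pi_i^\sigma(y)$. Dominated convergence gives

$$\mathbf E\,\varphi(V)\to\sum_lP_{\mathcal D}(l)\,\gamma_K(l,\rho).$$

Taking $\mathcal D'=\mathcal D_N$ with $N$ large proves (10).

*Step 3: iteration.* Start with any admissible $\mathcal D$, and let $e=1-P_{\mathcal D}(j)$. Some $l\ne j$ has $P_{\mathcal D}(l)\ge e/k$. Apply (10) with $\rho=\rho_l$. By (9), the new failure probability satisfies

$$e'\le\Big(1-\frac1{k2^k}\Big)e+3\delta .$$

The constants $K$ and $p$ do not depend on $\mathcal D$, so we can repeat this step. After finitely many repetitions, $e\le4k2^k\delta$. One more application of (10), with $\rho=\rho_*$, sets the odds at the origin to $\rho_*$ and increases $e$ by at most $3\delta$. It remains to choose $\delta\le\zeta/(4k2^k+3)$. ∎

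To prove Theorem 3.1(ii), let $j$ attain the maximum in $\Phi_k(\alpha)$, so that $1\le j\le k-1$. Apply Lemma A.4 with $1<\rho_*<r_j$, and let $J$ be the final count at the origin. All predictors are eventually correct at the other atoms, and $\mathcal R^*=\mu(\{0\})/(1+\rho_*)>0$. By (3), Lemma A.2(b) and dominated convergence,

$$\lim_t\frac{\mathcal R_t^k}{\mathcal R_t^1}=1+(\rho_*-1)\frac{\mathbf EJ}k\ge1+(1-\zeta)(\rho_*-1)\frac jk .$$

The right side tends to $\Phi_k(\alpha)$ as $\rho_*\uparrow r_j$ and $\zeta\downarrow0$. ∎

#### A.2.3 Proof of Theorem 3.2

Let $\mathcal D$ be finitely supported. The law of large numbers gives $\mathcal R_t^1\to\mathcal R^*$. By Lemma A.2(b) and (3), $\lim_t\mathcal R_t^k$ exists and is at most $\Phi_k(\alpha)\mathcal R^*$. This proves the upper bound.

For the lower bounds, put mass $p$ at the origin with odds $\rho>1$, and mass $1-p$ at another point with label $-1$. With probability $(1-p)^{ks}$, no seed example lies at the origin. A predictor with no data at the origin has seen only the label $-1$, so it predicts $-1$. On this event, the label sums at the origin follow the site chain started at $S=0$. Let $J$ be the final count of that chain. Letting $p\to0$ and using (3), we get

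$$\Gamma\ge1+(\rho-1)\,\mathbf EJ/k.\tag{11}$$

*Two predictors.* Take $\rho=(1+\lambda)/2$, which lies in $I_1=(1/\lambda,\lambda)$. The count starts at $2$ and cannot stay there, by Lemma A.2(b). So it reaches $1$. Applying Lemma A.2(a) at that time gives

$$\Gamma\ge1+\frac{\rho-1}2\Big(1-\frac\rho\lambda\Big)\Big(1-\frac1{\rho\lambda}\Big)=1+\frac{\lambda-1}8\Big(1-\frac1\lambda\Big)\Big(1-\frac2{\lambda(\lambda+1)}\Big).$$

This is the stated expression. For $\lambda\ge2$, the last two factors have product at least $1/3$.

*Any number of predictors.* Since $\Gamma\ge1$, we may assume $\lambda\ge48$. Take $\rho=\lambda/6\ge8$ and $j=\lfloor k/2\rfloor\ge k/3$. The count starts at $k$ and moves in unit steps. If it never equals $j$, then $J>j$. Otherwise, consider the unused uniform variables at the first time it equals $j$.

Call one of the $k-j$ predictors at $+1$ *safe* if its $\rho$-walk never falls below its starting point. This has probability at least $7/8$, and by (2) a safe predictor predicts $+1$ forever. By Markov's inequality, with probability at least $3/4$, at least half of these predictors are safe. In that case every later count $l$ is at most $3k/4$, so

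$$r_l\ge\frac{\lambda(3+\lambda)}{3\lambda+1}\ge\frac\lambda3 .$$

The predictors at $-1$ then always see odds at most $1/2$. Each of the $j$ of them stays at $-1$ if its $\frac12$-walk never rises above its starting point. This has probability $1/2$ and is independent of which predictors are safe.

Therefore $\mathbf EJ\ge\frac34\cdot\frac12\cdot\frac k3=\frac k8$, and (11) gives $\Gamma\ge\rho/8=\lambda/48$. ∎

#### A.2.4 Proof of Theorem 3.3

Fix $0<p\le1/(4ks)$, so that $p\le1/8$. Let $X=1$ and $Y=BZ$, where $Z\sim\mathrm{Bernoulli}(p)$ and $B>0$ is chosen below. This is a linear model with $W=Bp$ and bounded, centered noise.

Predictor $i$ outputs $B\theta_i$, where $\theta_i$ is the fraction of ones among its values of $Z$. A user with $Z=z$ chooses with weights $\exp(-\kappa(z-\theta_i)^2)$, where $\kappa=\alpha B^2$. We have

$$\mathcal R_t^k=B^2\Big(p(1-p)+\frac1k\sum_i\mathbf E(\theta_i-p)^2\Big),\qquad \mathcal R_t^1\to B^2p(1-p),\tag{12}$$

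where $\theta_i$ is evaluated at the start of round $t$.

First let $\kappa=\infty$. With probability at least $3/4$, all seed labels are zero. On this event, the first predictor to receive a one gets all later ones and no later zeros. Its $\theta_i$ tends to $1$, while the others stay at $0$. So there is a $T$ such that, with probability greater than $1/2$, after round $T$

$$\text{one predictor has }\theta_i\ge7/8\text{ and all others have }\theta_i\le1/8.\tag{13}$$

There are finitely many histories of length $T$, and their probabilities converge to those at $\kappa=\infty$ as $\kappa\to\infty$. Hence (13) holds after round $T$ with probability at least $1/2$ for all large $\kappa$.

While (13) holds, each predictor has a *near* label in $\{0,1\}$, within $1/8$ of $\theta_i$, and a *far* label. Every label is near some predictor. A predictor wins a user with its near label with probability at least $e^{-\kappa/64}/k$. It wins a user with its far label with probability at most $e^{-48\kappa/64}$. Both labels have probability at least $p$. So, given that the predictor wins, the label is far with probability at most

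$$\beta=k\,e^{-47\kappa/64}/p .$$

For $\kappa=\infty$ this probability is $0$.

Generate labels from each winner's own uniform sequence, as in Section A.1. While (13) holds, a predictor's far-label indicators are then dominated by an i.i.d. $\mathrm{Bernoulli}(\beta)$ sequence. The running averages of such a sequence form a reverse martingale. By Doob's maximal inequality, they ever exceed $1/8$ with probability at most $8\beta$. If this happens for no predictor, induction on the rounds shows that the fraction of far labels in each dataset stays at most $1/8$. Then (13) holds forever.

Choose $B$ so large that also $8k\beta\le1/2$. With probability at least $1/4$, (13) holds in every round after $T$. By (12),

$$\liminf_t\frac{\mathcal R_t^k}{\mathcal R_t^1}\ge1+\frac{(3/4)^2}{4kp}\ge\frac1{8kp}.$$

This exceeds $M$ when $p$ is small. ∎

#### A.2.5 Proof of Theorem 3.4

(i) By Lemma A.3 and (4), the error of the selected predictor at a.e. $x$ is eventually at most $\varepsilon(x)$. The reverse Fatou lemma gives the claim.

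(ii) We have $r_j<\lambda^2$ for $j\ge1$. If $r\ge\lambda^2$ almost everywhere, Lemma A.3 shows that a.e. $x$ eventually has no dissenters. Both limits follow by dominated convergence.

Now let $\mathcal D$ be finitely supported, with an atom $x$ where $r(x)<\lambda^2$. Since $r_1\to\lambda^2$ as $k\to\infty$, we have $r(x)<r_1$ for all large $k$. The odds at $x$ then lie in $I_1$ if $\eta(x)\ge\frac12$, and in $I_{k-1}$ otherwise.

The site chain can reach every state from every state. So by Lemma A.2(a), it ends with exactly one dissenter with positive probability. On this event, (4) is eventually a constant strictly below $\varepsilon(x)$. Together with the pointwise bound in (i), this gives $\liminf_t\mathbb A_t^k>1-\mathcal R^*$.

(iii) By (ii), there is a $k_0\ge2$ with $\mathbb A_t^{k_0}>1-\mathcal R^*\ge\mathbb A_t^1$ for all large $t$. Fix such a $t$.

Let $u(x,y)$ be the probability that a predictor trained only on its seed set is correct on $(x,y)$, so that $\mathbf Eu=a_0$. The seed sets are independent, and at most $t-1$ predictors have changed before round $t$. As $k\to\infty$, the fraction of predictors that are correct in round $t$ therefore converges in probability to $u(x_t,y_t)$. By bounded convergence and Jensen's inequality,

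$$\lim_{k\to\infty}\mathbb A_t^k=\mathbf E\,\frac{\lambda u}{\lambda u+1-u}\le\frac{\lambda a_0}{\lambda a_0+1-a_0}\le1-\mathcal R^* .$$

The last inequality is the assumed upper bound on $\alpha$. Thus $k_0$ gives higher quality than $k=1$ and than all sufficiently large $k$. The maximum is attained at some $k^*$ with $1<k^*<\infty$. ∎
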